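# What Is One More Perturbation Worth? A Sharp Identifiability Law for Weak Responses on a Dominant Background

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-cell perturbation screens, a weak response sits on top of a dominant invariant background. Jiang et al. (2026) identify this imbalance as a central obstacle to representation learning. Their identifiability theory does not use it, and relies instead on aligned pairs of cells and on twice as many perturbations as responsive variables. We show that the weakness of the response can replace both requirements, and we determine the resulting accuracy. Suppose $d$ responsive variables enter an unknown smooth decoder with amplitude $\epsilon$, and $r$ background variables are their causal parents. With $m$ generic perturbations, every regular model of the same amplitude that fits the unpaired data recovers the responsive variables through a linear probe, with error $O(\epsilon^{\kappa^*})$, where

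$$\kappa^*=\min\Big\{m,\Big\lfloor (m+1)\frac{d}{d+r}\Big\rfloor\Big\}.$$

For fixed $m$ and fixed ratio $d/(d+r)$, this exponent is optimal for all large $d$, a regime in which exact identification is impossible. The guarantee is stable under imperfect fit. When $r=0$, it extends to the distributions of unseen combinatorial perturbations.

## 1 Introduction

Single-cell perturbation modeling aims to predict gene expression under interventions that have not been run, and to explain those predictions through latent cellular programs. Both aims depend on whether the data determine the programs. Screens make this difficult in two ways. Sequencing destroys the cell, so control and perturbed cells are unpaired. In addition, the number of perturbations may be far below the latent dimension.

Existing theory follows two main directions (see App. A). The first allows general nonlinear decoders and seeks exact recovery. With unpaired data, it needs a number of environments that grows at least linearly with the latent dimension (Khemakhem et al., 2020; Buchholz et al., 2023). The second assumes that the decoder is close to a special class and bounds the error in terms of its distance from that class (Buchholz and Schölkopf, 2024; Nelson et al., 2026). Neither says what five perturbations reveal about a thousand latent variables, or what a sixth would add.

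**Two Kinds of Dominance (Sec. 2).** The *perturbation suppression hypothesis* of Jiang et al. (2026) starts from the observation that invariant variation dominates expression. We separate dominance in amplitude from dominance in the number of background variables that influence the response. The first helps identification and the second hinders it.

**The Suppression Law (Sec. 4).** When no background variable influences the response, each perturbation improves the identification error by one power of the response amplitude. In general, this gain is multiplied by the responsive fraction $d/(d+r)$.

**Contributions.** First, we prove this law for the latent causal model of Jiang et al., without pairing. The bound tolerates imperfect fit and depends only polynomially on the background dimension. Second, we prove matching lower bounds, by constructing exact fits that attain the rate for every regular true decoder. Third, we derive guarantees for partial interventions, individual components and unseen combinations (Sec. 5).

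## 2 Perturbation Suppression, Quantified

### 2.1 Two Kinds of Dominance

The background dominates *in amplitude* if the responsive variables move expression by order $\epsilon\ll1$, while the background moves it by order one. It dominates *in dimension* if it contains many more variables. Only background variables that are causal parents of the response turn out to affect the rate. We call them *modulators*.

### 2.2 Why a Weak Response Helps

Two models that fit the same data differ by a change of latent coordinates. If both decoders are smooth, the degree-$k$ Taylor term of this change within the responsive block has size $O(\epsilon^{k-1})$. Smoothness alone therefore leaves a quadratic distortion of order $\epsilon$, together with a linear part that may vary with the background.

Perturbations remove the Taylor terms one degree at a time. A few perturbations leave infinitely many nonlinear ambiguities. However, the remaining ambiguities have high degree, and a weak response makes them small.

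## 3 A Latent Causal Model with a Weak Response

### 3.1 The Generative Model

Let $u=0$ denote the control and $u=1,\dots,m$ the perturbations, with $m\ge1$. The invariant block is $z_\iota\in\mathbb R^{d_\iota}$, with $d_\iota\ge1$, and the responsive block is $z_\nu\in\mathbb R^d$. For $\epsilon\in(0,1]$,

$$
z_\iota\sim\mathcal N(0,I),\qquad z_\nu=\Gamma_us+\Lambda_uz_\nu+\zeta,\qquad x=g(z_\iota,\epsilon z_\nu). \tag{1}
$$

The modulators $s$ are the first $r$ coordinates of $z_\iota$. The noise $\zeta\sim\mathcal N(\mu_u,\operatorname{diag}\beta_u)$ is independent of $z_\iota$. The matrices $\Lambda_u$ are supported on a fixed DAG. After whitening and rotating the background, this is the model of Jiang et al. with the amplitude made explicit.

Write $\theta=(\Gamma_u,\Lambda_u,\mu_u,\beta_u)_{u=0}^m$, and let $P_u$ be the law of $x$. Put $n=d+r$ and $v=(z_\nu,s)\in\mathbb R^n$. The function $q_u(v)=-\log p(z_\nu\mid s,u)$ is quadratic, with Hessian

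$$Q_u=[I-\Lambda_u,\,-\Gamma_u]^\top\operatorname{diag}(\beta_u)^{-1}[I-\Lambda_u,\,-\Gamma_u].$$

### 3.2 Fitted Models and Probe Error

Fix $K\ge m+1$ and $L\ge1$. A decoder $g:\mathbb R^{d_\iota+d}\to\mathbb R^p$ is *$L$-regular* if it has a left inverse $f:\mathbb R^p\to\mathbb R^{d_\iota+d}$, both maps are $C^K$, and their derivatives of orders $1,\dots,K$ have operator norm at most $L$.

An *admissible fit* is a model

$$\hat z_\iota\sim\mathcal N(0,I),\qquad \hat z_\nu\mid\hat z_\iota,u\sim\mathcal N(\hat B_u\hat z_\iota+\hat b_u,\hat\Sigma_u),\qquad x=\hat g(\hat z_\iota,\epsilon\hat z_\nu)$$

with the same block dimensions, an $L$-regular decoder having the same image as $g$, and

$$\|\hat B_u\|,\ |\hat b_u|,\ \|\hat\Sigma_u\|,\ \|\hat\Sigma_u^{-1}\|\le L. \tag{2}$$

The fit need not know the graph, the targets or $r$. Its *misfit* is $\eta=\sum_u\|P_u-\hat P_u\|_1$, and it is *exact* if $\eta=0$. For exact fits, equality of the images is automatic.

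Each cell has true latents $z$ and fitted latents $\hat z$. We measure the quality of $\hat z$ by the error of the best linear probe:

$$\operatorname{err}=\inf_{M,b}\ \mathbb E_{P_0}\min\{1,\ |z_\nu-M\hat z-b|\}.$$

In upper bounds, $C$ denotes constants depending only on $\theta,m,d,r,K,L$. We abbreviate

$$\Delta_\kappa=C\,d_\iota^{\,C}\big(\epsilon^\kappa+\eta\log^C(2+1/\eta)\big),$$

where the second term is zero if $\eta=0$.

## 4 A Sharp Identifiability Law

**Theorem 1 (Suppression Law).** *Fix any DAG on the responsive block and let $\kappa^*=\min\{m,\lfloor(m+1)d/n\rfloor\}$. Assume:*

- *(i) **Regularity:** $g$ is $(L/2)$-regular, and the true conditional latent laws obey the bounds (2).*
- *(ii) **Generic Perturbations:** $\theta$ lies outside a set of Lebesgue measure zero, which does not depend on $g$ or $\epsilon$.*
- *(iii) **Spare Background:** $d_\iota>r$.*

*Then:*

1. *Every admissible fit satisfies $\operatorname{err}\le\Delta_{\kappa^*}$.*
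2. *Suppose that either $r=0$ and $d\ge m+2$, or $r\ge1$ and*
$$(\kappa^*+1)(n-m-1)>(m+1)d. \tag{3}$$
*There is $c_0>0$ such that, for every sufficiently small $\epsilon$, some exact admissible fit has $\operatorname{err}\ge c_0\epsilon^{\kappa^*}$.*

*Proof.* See App. F. ∎

The assumptions are discussed in App. D.

**Discussion.** For $r\ge1$ we have $(\kappa^*+1)n>(m+1)d$. Condition (3) therefore holds for all large $n$ when $m$ and $d/n$ are fixed. As an example, take $d=1000$ and five perturbations, where Jiang et al. require 2000. The worst error over exact fits is as follows.

| Modulators $r$ | 0 | 500 | 1000 | 2000 | 5000 | 6000 |
|---|---|---|---|---|---|---|
| Order of the error | $\epsilon^5$ | $\epsilon^4$ | $\epsilon^3$ | $\epsilon^2$ | $\epsilon$ | $1$ |

Background variables that are not modulators never change the exponent. Sufficiently many modulators prevent recovery, however weak the response.

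**A Checkable Condition.** The upper bound follows from a finite rank condition. For $y\in\mathbb R^d$, let $R_u(y)=Q_u\binom y0$. Let $\mathcal V_\kappa$ be the space of pairs $(W,V)$ of polynomials in $y$, where $W=(W_\nu,W_s)$ takes values in $\mathbb R^d\times\mathbb R^r$, $V$ is scalar, and

$$\deg W_\nu\le\kappa,\qquad \deg W_s\le\kappa-1,\qquad \deg V\le\kappa-1.$$

We call $\theta$ *$\kappa$-rigid* if the only solution in $\mathcal V_\kappa$ of

$$W(y)^\top R_u(y)=V(y),\qquad u=0,\dots,m, \tag{4}$$

is zero.

**Theorem 2 (Stable Recovery).** *If $g$ is $L$-regular and $\theta$ is $\kappa$-rigid for some $1\le\kappa\le m$, then every admissible fit satisfies $\operatorname{err}\le\Delta_\kappa$.*

*Proof.* See App. E. ∎

## 5 Consequences for Design and Prediction

In this section, $r=0$ and $g$ is $L$-regular. Proofs are in App. G.

**Partial Interventions.** Suppose each perturbation changes only the mechanisms of its targets, meaning their incoming weights, noise means and noise variances. The design has *coverage* $t\ge1$ if every responsive variable is a target of at least $t$ perturbations.

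**Corollary 3.** *For almost every $\theta$ consistent with a design of coverage $t$, every admissible fit satisfies $\operatorname{err}\le\Delta_t$.*

**Fixed Amplitude.** For centered latents there is an explicit bound with no dependence on dimension or conditioning.

**Proposition 4.** *Consider a design of coverage $t\ge2$, with all $\mu_u=0$ and almost any weights and variances. Take an exact admissible fit with $\hat B_u=0$ and $\hat b_u=0$, and put $H=f\circ\hat g$. There is an invertible matrix $A$ such that every cell satisfies*

$$|z_\nu-A\hat z_\nu|\le\frac{\sup\|D^tH\|}{t!}\,\epsilon^{t-1}|\hat z_\nu|^t.$$

If $\|D^tH\|\le B\,t!\,R^{-t}$, as for uniformly analytic maps, the error decays geometrically in $t$ wherever $\epsilon|\hat z_\nu|<R$.

**Unseen Combinations.** Let $\mathcal N(b_u,\Sigma_u)$ be the law of $z_\nu$. A *composition rule* maps $m+1$ nondegenerate Gaussians to another one, is locally Lipschitz in their parameters, and commutes with invertible affine maps. One rule for a double perturbation is

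$$b_*=b_1+b_2-b_0,\qquad \Sigma_*=\Sigma_0\exp\big(\log(\Sigma_0^{-1}\Sigma_1)+\log(\Sigma_0^{-1}\Sigma_2)\big). \tag{5}$$

For independent variables, this rule adds mean shifts and multiplies variance ratios. Let $P_*$ and $\hat P_*$ be the expression laws obtained by applying a given rule in each model and decoding.

**Corollary 5.** *Let $\theta$ be $\kappa$-rigid with $1\le\kappa\le m$, and consider admissible fits with all $\hat B_u=0$.*

1. *Suppose there are two conditions in which both models have diagonal covariance, and the $d$ true variance ratios between them are distinct. Then a probe consisting of a permutation, scaling and shift of $\hat z_\nu$ has error at most $\Delta_\kappa$.*
2. *For every composition rule, $\|P_*-\hat P_*\|_1\le\Delta_\kappa$, with $C$ also depending on the rule.*
3. *Under the assumptions of Theorem 1 with $2\le m\le d-2$, the worst prediction error for rule (5) over exact fits is $\Theta(\epsilon^m)$.*

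## 6 Conclusion

A weak response can be recovered to high order from unpaired data, long before there are enough perturbations for exact identification. The order is the number of conditions times the responsive fraction, rounded down and capped at the number of perturbations. In this model, it suffices for a representation to fit each condition and to feed its responsive block into a regular decoder at the correct amplitude.

## References

- Ahuja, Mahajan, Wang, Bengio (2023). Interventional causal representation learning. ICML.
- Atiyah (1957). Vector bundles over an elliptic curve. *Proc. London Math. Soc.* 7.
- Bounoua, Franzese, Michiardi (2026). DRIFT: Disentangled responsive-invariant flow transport for single-cell perturbation prediction. arXiv:2609.35106.
- Brudnyi, Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- Buchholz, Rajendran, Rosenfeld, Aragam, Schölkopf, Ravikumar (2023). Learning linear causal representations from interventions under general nonlinear mixing. arXiv:2306.02235.
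- Buchholz, Schölkopf (2024). Robustness of nonlinear representation learning. ICML; arXiv:2503.15355.
- Buchsbaum, Rim (1964). A generalized Koszul complex II. *Trans. Amer. Math. Soc.* 111.
- Coskun, Huizenga, Smith (2022). Stability and cohomology of kernel bundles on projective space. Preprint.
- Hyvärinen, Pajunen (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12.
- Jiang, Liu, Cai, Gao, Dong, Abbasnejad, Yao, Shi (2026). What makes a representation good for single-cell perturbation prediction? ICML; arXiv:2605.19343.
- Khemakhem, Kingma, Monti, Hyvärinen (2020). Variational autoencoders and nonlinear ICA: A unifying framework. AISTATS.
- Kivva, Rajendran, Ravikumar, Aragam (2022). Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.
- Lazarsfeld (2004). *Positivity in Algebraic Geometry II*. Springer.
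- Lee, Jin, Aragam (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Montagna (2025). On the identifiability of causal graphs with the invariance principle. arXiv:2510.13583.
- Nelson, Fumero, Karaletsos, Locatello (2026). Statistical and structural identifiability in representation learning. arXiv:2603.11970.
- Nguyen, Malysheva (2026). Beyond gradient flow: Identifiability and recovery from distribution snapshots. arXiv:2609.35060.
- Tu (1993). Semistable bundles over an elliptic curve. *Adv. Math.* 98.
- von Kügelgen et al. (2021). Self-supervised learning with data augmentations provably isolates content from style. NeurIPS.
- von Kügelgen et al. (2025). Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.

# Appendix

## A Related Work

**Separating Response from Background.** The latent model and the suppression hypothesis are due to Jiang et al. (2026), whose alignment argument follows von Kügelgen et al. (2021). Bounoua et al. (2026) use a similar split with an information penalty. Von Kügelgen et al. (2025) prove extrapolation guarantees for mean shifts that span the latent space.

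**Exact Identifiability.** For Gaussian latents and general decoders, Buchholz et al. (2023) show that one intervention per variable suffices for linear identification, and that two fewer do not. Measure-preserving maps are the standard source of counterexamples (Hyvärinen and Pajunen, 1999), and our lower bound is a quantitative construction of this kind. Fewer environments suffice for linear or piecewise affine decoders (Lee et al., 2026; Kivva et al., 2022). Montagna (2025) recovers causal graphs from a constant number of environments by studying the mixing Jacobian at one point. Proposition 4 uses the same local viewpoint at higher order.

**Approximate Identifiability.** Ahuja et al. (2023), Buchholz and Schölkopf (2024) and Nelson et al. (2026) treat nearly polynomial or nearly isometric decoders. We know of no earlier bound whose order improves with the number of environments.

**Polynomial Symmetries.** In work on drift estimation, Nguyen and Malysheva (2026) study polynomial vector fields preserving $N$ generic Gaussians with a common mean. When $N$ is below the dimension, they show that the first such field has degree $N$, and they use a cofactor field as we do. This is essentially the algebraic input for our case $r=0$ with all variables targeted. Such relations go back to Buchsbaum and Rim (1964). Lemma C.1 concerns the rank of multiplication by a matrix of linear forms, a question studied through kernel bundles by Coskun et al. (2022).

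## B Limitations

The law is asymptotic in $\epsilon$. Outside Proposition 4, we do not track how constants depend on $m$, $d$, $r$ or $\theta$.

When the dimension condition in Theorem 1(2) fails, we do not determine the exponent exactly. For $r\ge1$ and $n\ge(m+1)(m+2)$, it lies between $\kappa^*$ and $\kappa^*+1$ (App. F).

Generic perturbations change variances, so pure mean shifts are excluded from Theorem 1. Count noise is not modeled. Prediction is treated only for $r=0$ and a correctly specified composition rule. We do not study optimization or report experiments.

## C Lemmas

**Lemma C.1 (Absence of Low-Degree Relations).** *Let $n>d$, $N,k\ge1$ and $kn\le Nd$. There are $a_{uj}\in\mathbb C$ and complex linear forms $\ell_1,\dots,\ell_n$ in $y_1,\dots,y_d$, with $\ell_i=y_i$ for $i\le d$, such that*

$$\sum_{j=1}^na_{uj}\ell_jW_j=0,\qquad u=1,\dots,N, \tag{6}$$

*has no nonzero solution in polynomials $W_j$ of degree at most $k-1$.*

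The proof turns a solution into a section of a vector bundle that has no nonzero sections. The *slope* of a bundle is its degree divided by its rank. A bundle is *semistable* if no nonzero subsheaf has larger slope. We use the following facts about a complex elliptic curve.

- Semistable bundles exist in every rank and degree (Atiyah, 1957; Tu, 1993).
- Duals, twists by line bundles and symmetric powers preserve semistability. The $k$-th symmetric power multiplies the slope by $k$ (Lazarsfeld, 2004, §6.4).
- A semistable bundle of slope at most $N$ receives nonzero maps from only finitely many line bundles of degree $N$. If its slope is less than $N$, there are none. If its slope is $N$, they are among its Jordan–Hölder factors.

*Proof.* By taking homogeneous parts and multiplying by powers of $y_1$, it suffices to exclude solutions that are homogeneous of degree $k-1$. Identify $\mathbb C^d$ with the space of linear forms.

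**Step 1: The forms.** Take a semistable bundle $\mathcal F$ of rank $d$ and degree $n$. For every point $x$ of the curve, $\mathcal F(-x)$ has positive slope, so $H^1(\mathcal F(-x))=0$ by Serre duality. Thus $\mathcal F$ is globally generated.

Choose $d$ general sections, giving a map $\sigma:\mathcal O^d\to\mathcal F$. By global generation and parametric transversality, $\sigma$ avoids corank at least two and meets corank one transversally. Hence $\det\sigma$ has $n$ distinct zeros $x_1,\dots,x_n$. Let $\ell_j$ span $\ker\sigma(x_j)$.

**Step 2: The coefficients.** The bundle $\operatorname{Sym}^k\mathcal F$ is semistable of slope $kn/d\le N$. Choose a line bundle $\mathcal L$ of degree $N$ with

$$H^0(\mathcal L^{-1}\otimes\operatorname{Sym}^k\mathcal F)=0.$$

By Riemann–Roch, $H^0(\mathcal L)$ has a basis $a_1,\dots,a_N$. Trivialize $\mathcal L$ near each $x_j$ and put $a_{uj}=a_u(x_j)$.

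**Step 3: No solutions.** Suppose (6) holds. The canonical bundle is trivial. By Serre duality, prescribed simple poles therefore come from a meromorphic section of $\mathcal L^{-1}$ exactly when their residues pair to zero with $H^0(\mathcal L)$. Applying this coefficientwise gives a meromorphic section $\Phi$ of $\mathcal L^{-1}\otimes\operatorname{Sym}^k\mathbb C^d$, holomorphic except for simple poles at the $x_j$, with residues $\ell_jW_j$.

Since $\sigma(x_j)\ell_j=0$, the section $(\operatorname{Sym}^k\sigma)\Phi$ has no poles. It vanishes by Step 2. As $\sigma$ is invertible away from the $x_j$, we get $\Phi=0$, so every $W_j=0$.

Having no nonzero solution is an open condition. We may therefore move the $\ell_j$ slightly to make the first $d$ independent, and then change coordinates. ∎

**Lemma C.2 (Generic Rigidity).**

*(a) For $r=0$ and a design of coverage $t$, almost every $\theta$ is $t$-rigid. Moreover, the system $W^\top(R_u-R_0)=0$, $1\le u\le m$, has no nonzero solution of degree at most $t-1$.*

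*(b) For any $r$ with $\kappa^*\ge1$, almost every unrestricted $\theta$ is $\kappa^*$-rigid.*

*Proof.* Each claim that a linear system has only the zero solution says that some maximal minor is nonzero. The minors are polynomials in the weights and the precisions $\pi_{ui}=1/\beta_{ui}$. It thus suffices to verify each claim at one parameter value. We take all $\Lambda_u=0$, which every DAG allows.

(a) Now $W^\top R_u=\sum_i\pi_{ui}y_iW_i$. Each column of the matrix $(\pi_{ui}-\pi_{0i})_{u\ge1}$ has at least $t$ free entries. Any $t$ or fewer columns can therefore be matched to distinct rows through free entries, and are generically independent. Adding the free row $(\pi_{0i})$ shows that any $t+1$ or fewer columns of $(\pi_{ui})_{u\ge0}$ are generically independent.

A monomial of degree $j$ occurs in $y_iW_i$ for at most $j$ indices $i$. Comparing coefficients shows that the difference system has no nonzero solution of degree at most $t-1$. It also shows that $W^\top R_u=0$, $0\le u\le m$, has none of degree at most $t$. A homogeneous solution of (4) with $\deg W=t$ has $V=0$, so these two facts give $t$-rigidity.

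(b) By (a) we may assume $r\ge1$. Write $\kappa=\kappa^*$. We have $R_u(y)=(\operatorname{diag}(\pi_u)y,\,-\Gamma_u^\top\operatorname{diag}(\pi_u)y)$.

Let $\mathcal R$ be the space of vectors whose $i$-th entry is a multiple of $y_i$ for $i\le d$, and whose other entries are arbitrary linear forms. The tuples $(R_u)_{u\ge0}$ and $(R_u-R_0)_{u\ge1}$ fill open subsets of $\mathcal R^{m+1}$ and $\mathcal R^m$. The examples of Lemma C.1 lie in the complexifications of these spaces. A minor that is nonzero there is also nonzero somewhere in every real open set.

Consider a solution of (4) with $W$ homogeneous of degree $j$ and $V$ homogeneous of degree $j+1$.

- If $j=\kappa$, then $W_s=0$ and $V=0$. Part (a) with $t=m$ applies.
- If $j=\kappa-1$, then $V=0$. Lemma C.1 applies with $(N,k)=(m+1,\kappa)$.
- If $j\le\kappa-2$, subtract the equation for $u=0$. Lemma C.1 applies with $(N,k)=(m,\kappa-1)$, since $(\kappa-1)n\le(m+1)d-n\le md$.

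In each case $W=0$ generically, and hence $V=0$. ∎

Call a vector field $W(z_\nu,s)=(W_\nu,W_s)$ a *$k$-field* if it is polynomial, $W_\nu\not\equiv0$, $W\cdot\nabla q_u=0$ for all $u$, and its degrees in $z_\nu$ satisfy $\deg W_\nu\le k+1$ and $\deg W_s\le k$.

**Lemma C.3 (Existence of Fields).**

*(a) If $d\ge m+2$, every $\theta$ has an $m$-field.*

*(b) If $k\ge0$ and $(k+1)(n-m-1)>(m+1)d$, almost every $\theta$ has a $k$-field.*

*Proof.* (a) The matrix $(\partial q_u/\partial z_{\nu,i})$ has affine entries and rank at most $m+1<d$ over the field of rational functions. Cramer's rule, applied to a largest nonzero minor, gives a nonzero polynomial kernel vector $W_\nu$ of degree at most $m+1$. Take $W_s=0$.

(b) Work over the field $\mathbb R(s)$. Vector fields of degree at most $k$ in $z_\nu$ form a space of dimension $n\binom{d+k}k$. The equations $W\cdot\nabla q_u=0$ impose at most $(m+1)\binom{d+k+1}{k+1}$ linear conditions, which is a smaller number by hypothesis. Clearing denominators gives a nonzero polynomial solution.

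It remains to arrange $W_\nu\not\equiv0$. The shear $z_\nu\mapsto z_\nu+Bs$ replaces $\Gamma_u$ by $\Gamma_u+(I-\Lambda_u)B$. It carries $W$ to a solution for the new parameter, of degree at most $k$, with responsive part $W_\nu+BW_s$. This part is nonzero for almost every $B$.

The set of parameters having a $k$-field is measurable, being a countable union of semialgebraic sets. Each shear preserves Lebesgue measure on the parameters. Fubini's theorem now shows that the complement of this set is null. ∎

**Lemma C.4 (Fields Give Exact Fits).** *Assume (i) and (iii). If $\theta$ has a $k$-field, there is $c_0>0$ such that, for all small $\epsilon$, some exact admissible fit has $\operatorname{err}\ge c_0\epsilon^k$.*

*Proof.* If $r\ge1$, multiply $W$ by a smooth bump function of $s$. Let $\xi$ be coordinate $r+1$ of $z_\iota$, and let $\varphi$ denote standard Gaussian densities. Take a nonzero bump function $\chi(\xi)$ and put $\psi=\xi\chi-\chi'$, so that $(\varphi\chi)'=-\varphi\psi$. Let $\omega$ be a bump function equal to one on $[-1,1]$. Define

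$$\gamma=\operatorname{div}W-s\cdot W_s,\qquad Z=\epsilon^k\,\omega(\epsilon^2q_0)\,\big(\psi(\xi)W+\chi(\xi)\gamma\,\partial_\xi\big).$$

**Step 1: The flow preserves every condition.** We have

$$\operatorname{div}\big(\varphi(\xi)\varphi(s)(\psi W+\chi\gamma\,\partial_\xi)\big)=\varphi(s)\,\gamma\,\big(\varphi\psi+(\varphi\chi)'\big)=0.$$

Every $q_u$ is constant along this field. Hence $\operatorname{div}(\varphi(z_\iota)e^{-q_u}Z)=0$, and the time-$\tau$ flow $h$ of $Z$ preserves all $m+1$ latent laws.

**Step 2: The flow is regular.** Use the coordinate $Y=\epsilon z_\nu$. Apart from the factors $\omega,\psi,\chi$, the components of $Z$ become

$$\epsilon^{k+1}W_\nu(Y/\epsilon,s),\qquad \epsilon^kW_s(Y/\epsilon,s),\qquad \epsilon^k\gamma(Y/\epsilon,s).$$

By the degree bounds, these are polynomials in $(Y,\epsilon)$ with smooth coefficients in $s$. The same holds for $\epsilon^2q_0(Y/\epsilon,s)$. On the support of $Z$, the variables $Y,s,\xi$ are bounded uniformly in $\epsilon$. Thus $Z$ and each of its derivatives are uniformly bounded in these coordinates.

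Let $H$ be the flow $h$ written in these coordinates. Then $H$ and $H^{-1}$ are within $O(\tau)$ of the identity in $C^K$. For small fixed $\tau$, the decoder $\hat g=g\circ H$, with left inverse $H^{-1}\circ f$, is $L$-regular. Together with the true latent laws it is an exact admissible fit, for which $z=h(\hat z)$.

**Step 3: The flow is not affine.** Choose a ball $\mathbb B$ containing both a point where $\psi W_\nu\ne0$ and an open set where it vanishes. Then

$$c_1=\inf_{\alpha\text{ affine}}\mathbb E\big[\mathbf 1_{\mathbb B}\min\{1,|\psi W_\nu-\alpha|\}\big]>0,$$

where the expectation is under the control. Indeed, it is positive and continuous in $\alpha$, and tends to $\mathbb P(\mathbb B)$ as the coefficients of $\alpha$ diverge.

Put $a=\tau\epsilon^k$. For small $\epsilon$, the cutoff $\omega(\epsilon^2q_0)$ equals one near $\mathbb B$, so $h_\nu=\hat z_\nu+a\psi W_\nu+O(a^2)$ on $\mathbb B$. Since $\min\{1,a|x|\}\ge a\min\{1,|x|\}$, we get $\operatorname{err}\ge c_1a-O(a^2)$. Taking $\tau$ small completes the proof. ∎

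## D Justification of the Assumptions

The factor $\epsilon$ and the derivative bounds express dominance in amplitude. They constrain the fit as well as the truth, and they take the place of an alignment loss. The amplitude need only be known up to a constant factor, which can be absorbed into (2). Assumption (iii) is used only for the lower bound.

We use none of the lemmas of Jiang et al., for two reasons. First, their alignment argument concerns pairs of cells that share the same background. For independently drawn controls, zero alignment loss forces a constant representation. Second, their affine identification of the background does not hold in general. Rotating two non-modulating coordinates of $z_\iota$ by a radius-dependent angle preserves every distribution and every aligned pair.

For the background we claim only the immediate bound $|z_\iota-H_\iota(\hat z_\iota,0)|\le L^2\epsilon|\hat z_\nu|$, where $H=f\circ\hat g$.

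## E Proof of Theorem 2

Write $(c,y)=(\hat z_\iota,\hat z_\nu)$. The map $H=f\circ\hat g$ is a diffeomorphism with inverse $\hat f\circ g$. The derivatives of both maps, of orders $1,\dots,K$, are bounded by $C$. Let $H_\iota,H_\nu$ be the blocks of $H$, and let $H_s$ be the first $r$ entries of $H_\iota$. The true value of $v$ is

$$F(c,y)=\big(\epsilon^{-1}H_\nu(c,\epsilon y),\ H_s(c,\epsilon y)\big).$$

In the coordinates $(c,y)$, the fitted density is $\varphi(c)e^{-\hat q_u(c,y)}$, with $\hat q_u$ quadratic. The true density is $\varphi(c)e^{J-q_u(F)}$, where

$$J=\log|\det DH(c,\epsilon y)|+\tfrac12|c|^2-\tfrac12|H_\iota(c,\epsilon y)|^2.$$

Define

$$\rho_u=q_u(F)-J-\hat q_u,\qquad \eta(c)=\sum_u\int|e^{-\rho_u}-1|\,e^{-\hat q_u}\,dy.$$

For $c\sim\mathcal N(0,I)$ we have $\mathbb E\,\eta(c)=\eta$.

Put $w=d_\iota+|c|$ and $\mathcal E(c)=\epsilon^\kappa+\eta(c)$. Write $a\lesssim b$ for $a\le Cw^Cb$. Norms of polynomials are norms of their coefficients in $y$. Call $c$ *good* if

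$$C_0w^{C_0}(\epsilon+\eta(c))\le1,$$

where $C_0$ is chosen large after the constants in the pointwise estimates below.

Write $\Delta$ for $\Delta_\kappa$, whose constant may increase from line to line. For each fixed $C'$,

$$\mathbb P(c\text{ is not good})+\mathbb E\min\{1,C'w^{C'}\mathcal E(c)\}\le\Delta. \tag{7}$$

For the terms involving $\epsilon$, this follows from Gaussian moment bounds and Markov's inequality with exponent $\kappa$. For the terms involving $\eta(c)$, split at $|c|=\sqrt{d_\iota}+\sqrt{2\log(2+1/\eta)}$, which is exceeded with probability at most $\eta$. Since $\operatorname{err}\le1$, we may assume that $\Delta$ is small.

**Step 1: Reduction to Polynomials.** Fix a good $c$. On the unit ball centered at $\hat B_uc+\hat b_u$, we have $e^{-\hat q_u}\ge1/C$. By Markov's inequality, there is a subset $G_u$ of at least half its volume on which $|e^{-\rho_u}-1|\le C\eta(c)$. Hence $|\rho_u|\le C\eta(c)\le1$ on $G_u$.

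At a point of $G_0$, the definition of $\rho_0$ gives $q_0(F)+\frac12|H_\iota|^2\le Cw^2$. The left side is a coercive quadratic in the true latents, and $F$ and $H_\iota$ are $C$-Lipschitz in $y$. Therefore $|F|+|H_\iota|\le C(w+|y|)$ for all $y$. The chain rule gives

$$\|\partial_y^kF_\nu\|\le C\epsilon^{k-1},\qquad \|\partial_y^kF_s\|\le C\epsilon^k,\qquad \|\partial_y^kJ\|\le C(w+|y|)\epsilon^k. \tag{8}$$

The first two bounds hold for $1\le k\le\kappa+1$, and the third for $1\le k\le\kappa$. Derivatives of the log-determinant are traces, so they cost only one factor of $d_\iota+d$.

Let $T_\nu,T_s,U$ be the Taylor polynomials at $y=0$ of $F_\nu,F_s,J$, of degrees $\kappa,\kappa-1,\kappa-1$ respectively. With $T=(T_\nu,T_s)$, we have $(T,U)\in\mathcal V_\kappa$ and

$$|F-T|+|J-U|\lesssim\epsilon^\kappa(1+|y|)^{\kappa+1}. \tag{9}$$

The polynomial $\Pi_u=q_u(T)-U-\hat q_u$ has degree at most $2\kappa$ and satisfies $|\Pi_u-\rho_u|\lesssim\epsilon^\kappa(1+|y|)^C$. Thus $|\Pi_u|\lesssim\mathcal E$ on $G_u$.

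By the Remez inequality (Brudnyi and Ganzburg, 1973), the supremum of a polynomial on a ball is at most a constant times its supremum on any subset of half the volume. The constant depends only on the degree and the dimension. Our ball has center of norm at most $Cw$, so

$$\|\Pi_u\|\lesssim\mathcal E,\qquad |\rho_u(c,y)|\lesssim\mathcal E\,(1+|y|)^C\quad\text{for all }y. \tag{10}$$

**Step 2: A Linear Estimate.** Let $T_k,U_k$ denote the homogeneous parts of degree $k$. Write $T_1(y)=(Ay,Sy)$ and $X=\max_{k\ge2}\|T_k\|$. By Step 1,

$$|T_0|\lesssim1,\qquad \|A\|\le C,\qquad \|S\|+X\le C\epsilon,\qquad \|U_2\|\lesssim\epsilon^2.$$

Let $\Theta_0$ be the upper left $d\times d$ block of $Q_0$. The quadratic part of $\Pi_0$ gives $\|A^\top\Theta_0A-\hat\Sigma_0^{-1}\|\lesssim\epsilon+\eta(c)$. Since $c$ is good, $\|A^{-1}\|\le C$.

By rigidity, the linear map $(W,V)\mapsto(W^\top R_u-V)_u$ is bounded below on the finite-dimensional space $\mathcal V_\kappa$. This space is invariant under the substitution $y\mapsto A^{-1}y$. The contribution of $S$ is at most $C\epsilon\|W\|$ and can be absorbed. Hence

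$$\|W\|\le C\max_u\|W^\top Q_uT_1-V\|\qquad\text{for all }(W,V)\in\mathcal V_\kappa. \tag{11}$$

**Step 3: The Nonlinear Terms Are Small.** For $2\le k\le\kappa$, the degree-$(k+1)$ part of $\Pi_u$ is

$$\big(T_k^\top Q_uT_1-U_{k+1}\big)+\nabla q_u(T_0)^\top T_{k+1}+\tfrac12\sum_{\substack{i+j=k+1\\ i,j\ge2}}T_i^\top Q_uT_j.$$

The pair $(T_k,U_{k+1})$ lies in $\mathcal V_\kappa$. So (10) and (11) give $\|T_k\|\lesssim\mathcal E+\|T_{k+1}\|+X^2$. Descending from $T_{\kappa+1}=0$ yields $X\lesssim\mathcal E+\epsilon X$. Since $c$ is good,

$$X\lesssim\mathcal E. \tag{12}$$

The quadratic and linear parts of $\Pi_u$ now give

$$\big\|\tfrac12T_1^\top Q_uT_1-U_2-\tfrac12y^\top\hat\Sigma_u^{-1}y\big\|\lesssim\mathcal E, \tag{13}$$

$$\big\|\nabla q_u(T_0)^\top T_1-U_1+(\hat B_uc+\hat b_u)^\top\hat\Sigma_u^{-1}y\big\|\lesssim\mathcal E. \tag{14}$$

**Step 4: The Linear Term Is Nearly Independent of the Background.** Write $T_1^c$ to show the dependence on $c$. For good $c,c'$, put $W=T_1^c-T_1^{c'}$. Subtract the two instances of (13) and apply (11) at $c'$. With $\bar{\mathcal E}=Cw^C\mathcal E$ for a suitable $C$, this gives

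$$\|W\|\le C\|W\|^2+\tfrac12\big(\bar{\mathcal E}(c)+\bar{\mathcal E}(c')\big).$$

There is therefore a constant $\delta\in(0,1)$ such that, once $C_0$ is large,

$$\text{either}\quad\|W\|>4\delta\qquad\text{or}\qquad\|W\|\le\bar{\mathcal E}(c)+\bar{\mathcal E}(c')\le\delta. \tag{15}$$

The map $c\mapsto T_1^c$ is bounded by $C$ and is $C$-Lipschitz on all of $\mathbb R^{d_\iota}$. Cover its range by at most $C$ sets of diameter $\delta$. The good points mapped into one of these sets have probability at least $1/C$. By (7), some such point $c_*$ has $\bar{\mathcal E}(c_*)\le\Delta$. Write $T_1^*=T_1^{c_*}$.

Let $\phi(c)$ be a piecewise linear function of $\|T_1^c-T_1^*\|$, equal to one on $[0,2\delta]$ and zero on $[3\delta,\infty)$. Then $\phi$ is $C$-Lipschitz. By (15), its gradient vanishes at every good point. The Gaussian Poincaré inequality and (7) give

$$\mathbb P(\phi=1)\,\mathbb P(\phi=0)\le\operatorname{Var}\phi\le\mathbb E|\nabla\phi|^2\le\Delta.$$

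Since $\mathbb P(\phi=1)\ge1/C$, the set $\mathcal G$ of good points with $\phi=1$ has probability at least $1-\Delta$. On $\mathcal G$, (15) gives $\|T_1^c-T_1^*\|\lesssim\mathcal E(c)+\Delta$.

**Step 5: The Constant Term Is Nearly Affine.** For $c\in\mathcal G$, replace $T_1$ by $T_1^*$ in (14). This gives

$$\|T_0^\top Q_uT_1^*-U_1-\alpha_u(c)\|\lesssim\mathcal E(c)+\Delta,$$

where

$$\alpha_u(c)=-\nabla q_u(0)^\top T_1^*-(\hat B_uc+\hat b_u)^\top\hat\Sigma_u^{-1}y$$

is affine in $c$. By (11) at $c_*$, a fixed linear map of norm at most $C$ recovers $T_0$ from $(T_0^\top Q_uT_1^*-U_1)_u$. Applying this map to $(\alpha_u(c))_u$ defines an affine function $a(c)$ with $|T_0-a(c)|\lesssim\mathcal E(c)+\Delta$. If all $\hat B_u=0$, then $a$ is constant.

Combining this with (9), (12) and Step 4, we obtain, for $c\in\mathcal G$ and all $y$,

$$|F(c,y)-a(c)-T_1^*(y)|\lesssim(\mathcal E(c)+\Delta)(1+|y|)^{\kappa+1}. \tag{16}$$

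Under $\hat P_u$, each conditional moment of $y$ is at most $Cw^C$. Jensen's inequality and (7) therefore give

$$\mathbb E_{\hat P_u}\min\{1,|F-a(c)-T_1^*(y)|\}\le\Delta\qquad\text{for every }u. \tag{17}$$

Replacing $\hat P_0$ by $P_0$ costs at most $\eta$. The first $d$ entries of $F$ are $z_\nu$, which proves the theorem. ∎

## F Proof of Theorem 1

**Step 1: Upper Bound.** If $\kappa^*=0$, the claim follows from $\operatorname{err}\le1$. Otherwise, Lemma C.2(b) shows that almost every $\theta$ is $\kappa^*$-rigid, and Theorem 2 applies.

**Step 2: Lower Bound.** If $r=0$, then $\kappa^*=m$, and Lemma C.3(a) supplies an $m$-field. If $r\ge1$, condition (3) and Lemma C.3(b) supply a $\kappa^*$-field for almost every $\theta$. In both cases, Lemma C.4 gives the required fit. ∎

For the claim in App. B, suppose $r\ge1$ and $n\ge(m+1)(m+2)$. Then

$$(\kappa^*+2)(n-m-1)>(m+1)d+n-(m+2)(m+1)\ge(m+1)d.$$

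The same two lemmas therefore give the lower bound $c_0\epsilon^{\kappa^*+1}$.

## G Proofs for Section 5

**Proof of Corollary 3.** Combine Lemma C.2(a) with Theorem 2. ∎

**Proof of Proposition 4.** Use the notation of App. E and put $D_u=Q_u-Q_0$. Lemma C.2(a) does not involve the means. It says that no nonzero polynomial $W$ of degree at most $t-1$ satisfies $W(y)^\top D_uy=0$ for all $u$.

Exact fit gives $\rho_u=\rho_0=0$, and hence

$$F^\top D_uF=y^\top(\hat\Sigma_u^{-1}-\hat\Sigma_0^{-1})y+\text{const}. \tag{18}$$

The right side has zero differential at $y=0$, and $F$ is a submersion. Thus $D_uF(c,0)=0$ for all $u$, which forces $F(c,0)=0$. It follows that $\partial_cF(c,0)=0$, so $A(c)=\partial_yF(c,0)$ is invertible.

By (18), $A(c)^\top D_uA(c)$ is constant. Differentiating gives $((\partial_{c_j}A)y)^\top D_uAy=0$. After the substitution $y\mapsto A^{-1}y$, the lemma shows that $\partial_{c_j}A=0$. So $A$ is constant.

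Suppose the first nonzero nonlinear Taylor term $F_k$ of $F(c,\cdot)$ has degree $k\le t-1$. The degree-$(k+1)$ part of (18) gives $F_k^\top D_uAy=0$, which contradicts the lemma. Taylor's theorem now gives the stated bound. ∎

**Proof of Corollary 5.** We may assume that $\Delta$ is small. Here $a$ is constant and $T_1^*(y)=Ay$, with $\|A\|,\|A^{-1}\|\le C$.

By (17), the characteristic functions of $z_\nu$ under $P_u$ and of $Ay+a$ under $\hat P_u$ differ by at most $\Delta$ on the unit ball. Both laws are Gaussian, and the first characteristic function is bounded away from zero there. Taking the continuous logarithm of their ratio gives

$$|A\hat b_u+a-b_u|+\|A\hat\Sigma_uA^\top-\Sigma_u\|\le\Delta. \tag{19}$$

*Part 1.* Let $u,u'$ be the two conditions. Put

$$\Omega=\Sigma_u^{-1/2}A\hat\Sigma_u^{1/2},\qquad D=\Sigma_u^{-1}\Sigma_{u'},\qquad \hat D=\hat\Sigma_u^{-1}\hat\Sigma_{u'}.$$

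By (19), $\|\Omega\Omega^\top-I\|\le\Delta$ and $\|D\Omega-\Omega\hat D\|\le\Delta$. Thus $|(D_{ii}-\hat D_{jj})\Omega_{ij}|\le\Delta$. The $D_{ii}$ are distinct, so each column of $\Omega$ has at most one entry exceeding $\Delta$ in absolute value. Since $\Omega$ is nearly orthogonal, $A$ is within $\Delta$ of a scaled permutation matrix. The claim follows from (17).

*Part 2.* The rule commutes with affine maps and is locally Lipschitz, so (19) also holds for the condition $*$. The quadratic

$$(q_*-q_0)(Ay+a)-(\hat q_*-\hat q_0)(y)$$

therefore has coefficients of size at most $\Delta$; the terms $\log|\det A|$ cancel. The log-density ratio of $\hat P_*$ to $P_*$ is

$$\rho_*=\rho_0+(q_*-q_0)(F)-(\hat q_*-\hat q_0)(y).$$

By (10) and (16), $|\rho_*|\lesssim(\mathcal E(c)+\Delta)(1+|y|)^C$ on $\mathcal G$. Using (7),

$$\|P_*-\hat P_*\|_1=2\,\mathbb E_{\hat P_*}(1-e^{-\rho_*})_+\le2\,\mathbb E_{\hat P_*}\min\{1,|\rho_*|\}\le\Delta.$$

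*Part 3.* The upper bound is Part 2 with $\kappa=m$. For the lower bound, let $W$ consist of the signed maximal minors of $(\partial q_u/\partial z_{\nu,i})_{0\le u\le m,\ 1\le i\le m+2}$, padded with zeros. Then $W\cdot\nabla q_u=0$ for $0\le u\le m$. Up to sign, $W\cdot\nabla q_*$ is the Jacobian determinant of $(q_0,\dots,q_m,q_*)$ in the first $m+2$ coordinates.

The coefficient of $z_{\nu,1}\cdots z_{\nu,m+2}$ in this determinant is analytic in $\theta$. When all $\Lambda_u=0$, it is the determinant whose $i$-th column is

$$\big(1/\beta_{0i},\ \dots,\ 1/\beta_{mi},\ \beta_{0i}/(\beta_{1i}\beta_{2i})\big).$$

These $m+2$ functions of $(\beta_{0i},\dots,\beta_{mi})$ are linearly independent, so the determinant is not identically zero. For almost every $\theta$, therefore, $W$ is an $m$-field with $W\cdot\nabla q_*\not\equiv0$.

For the fit of Lemma C.4, on a fixed large ball,

$$\rho_*=(q_*-q_0)\circ h_\nu-(q_*-q_0)=\tau\epsilon^m\,\psi\,W\cdot\nabla q_*+O(\epsilon^{2m}).$$

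Integrating $|e^{-\rho_*}-1|$ over that ball against $\hat P_*$ gives $\|P_*-\hat P_*\|_1\ge c_0\epsilon^m$ for some $c_0>0$ and all small $\epsilon$. ∎
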